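# A Short Convergence Proof for Maximum-normalized Trust Ratios in Large-batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-ratio optimizers are widely used with large batches, but their biased updates complicate convergence proofs. The analysis of MERIT (Luo et al., 2025) handles this bias by isolating the coordinates whose minibatch gradient has the wrong sign and estimating how often this happens. We give a three-step proof that needs neither the split nor the estimate. It establishes both bounds of the MERIT convergence theorem, with the same learning rate and batch size, for every stability constant $\epsilon\ge0$. Our constants are explicit and depend on the numbers of parameters and layers. Two noiseless examples show that this dependence has the optimal order, so the theorem is false if its $O(\cdot)$ is read as dimension-free. The same proof covers element-wise ratios and clipping.

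## 1. Introduction

Large batches shorten training by allowing more data to be processed in parallel. Optimizers designed for this regime often rescale each layer's update to match the size of its weights. MERIT (Luo et al., 2025) measures both sizes in the max norm. Its main theorem gives two nonconvex convergence bounds for the weight-wise variant, MERIT-W.

The obstacle in proving such bounds is that the preconditioner and the trust ratio depend on the current minibatch. The update is therefore biased, and its product with the true gradient can have either sign in each coordinate. The original argument treats the two signs separately.

Its product with the *minibatch* gradient, however, is nonnegative in every coordinate, so the random scale factors can be bounded directly. We work with this product throughout and return to the true gradient only at the end, by Jensen's inequality. Both parts of the theorem follow from one descent estimate and one deterministic inequality. The whole proof is in Appendix B and uses no earlier optimization result.

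One qualification is necessary. Luo et al. do not specify what their $O(\cdot)$ hides. We prove their two bounds with constants that depend only on the dimension, the number of layers and the ratio of the weight-norm bounds (Theorem 1). We do not prove them with dimension-free constants, because that version is false (Theorem 2).

## 2. Related Work

### 2.1 Trust-ratio Optimizers

Bernstein et al. (2018) analyzed signSGD by bounding the probability of a sign error in each coordinate. You et al. (2020) applied this technique to LAMB, and Luo et al. (2025) adapted that analysis to the max norm. Theirs is the only earlier argument for the MERIT theorem that we know of. Lou & You (2026) treated sample-dependent trust ratios for orthogonalized updates by separating off the negative part of each layer's inner product with the true gradient. All of these proofs need a separate estimate for updates that point the wrong way.

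### 2.2 Normalized and Sign-based Updates

Cutkosky & Mehta (2020) bounded the progress of normalized SGD in terms of the error of the gradient estimate. Adding and subtracting this estimate in the descent inequality is standard for methods based on linear minimization oracles (e.g., Pethick et al., 2025), and we borrow that step. The use of Jensen's inequality is also standard, as is the bound $(1-\beta_2)^{-1/2}$ on the entries of an RMSProp update. Peng et al. (2025) treated Adam as a bounded sign-like method, with rates that involve a lower bound on the update magnitudes or their means. What we add is inequality (7), which lets the standard descent step handle the maximum-normalized ratio without such a bound and uniformly in $\epsilon$.

Tao et al. (2026) proved tight lower bounds for constant-step signSGD using separable objectives. Our examples are also separable, but they address the weight-dependent steps and prescribed learning rate of MERIT-W.

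## 3. Preliminaries

### 3.1 Trust Ratio in MERIT

The parameter $w\in\mathbb R^d$, $d\ge2$, consists of $h$ layers $w^{(i)}\in\mathbb R^{d_i}$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_m$ stand for the Euclidean, $l_1$ and max norms. Arithmetic on vectors is coordinatewise, and a quotient with zero denominator is set to zero.

The theorem of Luo et al. concerns the case without momentum or weight decay ($\beta_1=\lambda=0$). Let $g_t$ be the average of $\nabla\ell(w_t,x)$ over $b$ fresh independent samples $x$. For $0\le\beta_2<1$, $\epsilon\ge0$ and $v_0=0$, MERIT-W computes

$$
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad u_t=\frac{g_t}{\sqrt{v_t}+\epsilon}, \tag{1}
$$

$$
p_t^{(i)}=\frac{\|w_t^{(i)}\|_m}{\|u_t^{(i)}\|_m}\,u_t^{(i)},\qquad w_{t+1}=w_t-\eta p_t. \tag{2}
$$

### 3.2 Sign Errors in the Original Analysis

Luo et al. expand the inner product of $p_t$ with the true gradient over layers and coordinates, insert indicators of sign disagreement, and appeal to a bound on the probability of disagreement. They carry out the calculation for $\beta_2>0$ and indicate the changes for $\beta_2=0$. Their algorithm has $\epsilon>0$, while their estimates omit $\epsilon$, so we cover both possibilities.

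## 4. Analysis

### 4.1 Alignment with the Minibatch Gradient

Suppose that $\alpha_l\le\|w_t^{(i)}\|_m\le\alpha_u$. Since $g_{t,j}u_{t,j}\ge0$, equation (2) gives, for every coordinate $j$ of layer $i$,

$$
|p_{t,j}|\le\alpha_u,\qquad g_{t,j}\,p_{t,j}\ge\alpha_l\,\frac{g_{t,j}\,u_{t,j}}{\|u_t^{(i)}\|_m}. \tag{3}
$$

The first inequality controls both curvature and noise, and the second guarantees progress. We use nothing else about the trust ratio.

### 4.2 Element-wise Ratio and Clipping

In the full MERIT update, each layer is a matrix. For a coordinate $j$ of layer $i$, let $s_j$ be the largest of the three ratios $\|w_t^S\|_m/\|u_t^S\|_m$, where $S$ is the row, the column or the layer containing $j$. The update is

$$
p_{t,j}=\operatorname{sign}(u_{t,j})\min\{1,s_j|u_{t,j}|\}.
$$

Each $S$ contains $j$, so $s_j|u_{t,j}|\le\alpha_u$. Taking $S$ to be the layer and using $|u_{t,j}|\le\|u_t^{(i)}\|_m$ gives

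$$
|p_{t,j}|\ge\min\{1,\alpha_l\}\,\frac{|u_{t,j}|}{\|u_t^{(i)}\|_m}.
$$

Thus (3) holds for this update too, with $\min\{1,\alpha_l\}$ in place of $\alpha_l$.

### 4.3 Convergence Analysis

**Notation.** Let $w^*$ minimize $f(w)=\mathbb E_x[\ell(w,x)]$, and put $\Delta=f(w_1)-f(w^*)$. The gradient with respect to layer $i$ is $\nabla_i$. The index $a$ is uniform on $[T]=\{1,\dots,T\}$ and independent of the samples.

**Assumption 1.** For all $i,w,w',x$,
$$\|\nabla_i\ell(w,x)-\nabla_i\ell(w',x)\|\le L_i\|w^{(i)}-w'^{(i)}\|.$$
We write $\|L\|_1=\sum_iL_i>0$ and $L_{avg}=\|L\|_1/h$.

**Assumption 2.** For all $w$ and $j\in[d]$, the coordinate $[\nabla\ell(w,x)]_j$ has variance at most $\tilde\sigma_j^2$.

**Assumption 3.** For all $w,x$, we have $\|\nabla\ell(w,x)\|_m\le G$.

These are the assumptions of Luo et al., except that we do not need their per-layer variance bound. Two hypotheses are stated as their proof uses them: $G$ bounds absolute values, and $\alpha_l,\alpha_u$ bound the max norms of the layers of the iterates. Define

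$$
A=\frac{\Delta L_{avg}}{T}+\frac{\|\tilde\sigma\|_1^2}{Tdh},\qquad
B=\sqrt{\frac{2\Delta\|L\|_1}{T}}+\frac{\|\tilde\sigma\|_1}{\sqrt{Td}}.
$$

The next result is Theorem 1 of Luo et al., with each $O(\cdot)$ replaced by an explicit constant.

**Theorem 1.** *Under Assumptions 1–3, run MERIT-W with $d_i=d/h$, $b=T$ and*
$$\eta=\sqrt{\frac{2\Delta}{\alpha_u^2\|L\|_1dT}}.$$
*Suppose that $0<\alpha_l\le\|w_t^{(i)}\|_m\le\alpha_u$ almost surely for all $t\in[T]$ and $i\in[h]$. Put $\kappa=\alpha_u/\alpha_l$.*

1. *If $\beta_2=0$, then*
$$
\left(\mathbb E\left[\frac{\|\nabla f(w_a)\|_1}{\sqrt{2\log d}}\right]\right)^2\le C_1A,
\qquad
C_1=\frac{3\kappa^2}{2\log d}\times\begin{cases}dh,&\epsilon=0,\\ d^2,&\epsilon>0.\end{cases} \tag{4}
$$

2. *If $\beta_2>0$, then for every $\epsilon\ge0$,*
$$
\mathbb E\|\nabla f(w_a)\|^2\le C_2\sqrt{\frac{2G^2\log d}{h(1-\beta_2)}}\;B,
\qquad
C_2=\kappa\sqrt{\frac{dh}{2\log d}}. \tag{5}
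$$

The proof is in Appendix B. It uses the trust ratio only through (3). By Section 4.2, the theorem therefore also holds with element-wise ratios and clipping, with $\kappa=\alpha_u/\min\{1,\alpha_l\}$.

## 5. Tightness

### 5.1 Setup

Let $H$ be the Huber function, equal to $y^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. Consider the noiseless convex loss

$$
\ell(w,x)=f(w)=\gamma\sum_{j=1}^dH(w_j-2),\qquad\gamma>0.
$$

Assumptions 1–3 hold with $L_i=G=\gamma$ and $\tilde\sigma=0$. We use two instances, neither of which depends on $T$.

**Example I.** Take $\gamma=1$ and $w_1=(3,\dots,3)$, with any $\beta_2\in[0,1)$ and $\epsilon\ge0$.

**Example II.** Take $\beta_2=0$ and $\gamma=\epsilon>0$. Start every layer at $(3,2+\rho,\dots,2+\rho)$, where $\rho=\sqrt{h/d}$.

### 5.2 Results

**Theorem 2.** *Let $h$ divide $d$ and let $T\ge d$. Both examples satisfy the hypotheses of Theorem 1 with $\alpha_l=1$ and $\alpha_u=3$.*

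1. *In Example I, $(\mathbb E\|\nabla f(w_a)\|_1)^2\ge dhA/8$ and $\mathbb E\|\nabla f(w_a)\|^2\ge G\sqrt d\,B/8$.*
2. *In Example II, $(\mathbb E\|\nabla f(w_a)\|_1)^2\ge d^2A/288$.*

The proof is in Appendix C. At $\kappa=3$, both values of $C_1$ are thus optimal up to an absolute factor, and $C_2$ is optimal up to a factor depending only on $\beta_2$. All three tend to infinity with $d$. Hence neither (4) nor (5) holds with a dimension-free constant, even for one layer and arbitrarily large $T$.

### 5.3 Further Analysis

**Constants in the Original Calculation.** After substituting $\eta$ and $b$, the last display in the proof of Luo et al. reads as (5) with $C_2=\kappa\sqrt d$. Their own constant therefore depends on the dimension too. Ours is at least as small when $h\le2\log d$. Their apparent gain for larger $h$ comes from replacing $1/\log(d/h)$ by $h/\log d$, which is not valid in general. Example I contradicts their last display whenever $(1-\beta_2)h>1152\log d$.

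## 6. Conclusion

Measuring progress against the minibatch gradient removes the sign analysis from the convergence proof of MERIT. The resulting argument gives both bounds with the optimal dependence on the numbers of parameters and layers, and it accommodates $\epsilon$, element-wise ratios and clipping.

## Impact Statement

This work concerns the analysis of an existing optimizer. It does not bear on the experimental findings of Luo et al.

## A. Limitations

**Inherited hypotheses.** Like the original theorem, Theorem 1 excludes momentum and weight decay, takes $b=T$, and assumes bounds on the layer norms of the iterates.

**Scope of tightness.** Theorem 2 concerns the dependence on $d$, $h$ and $T$ at the prescribed learning rate. We make no optimality claim for the dependence on $\kappa$ or $\beta_2$.

## B. Convergence Proof of Theorem 1

**Proof.** If $\Delta=0$, the iterates stay at a minimizer, so assume $\Delta>0$.

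**Step 1: Descent.** Integrate Assumption 1 along the segment from $w_t$ to $w_{t+1}$, and then use $\|p_t\|_m\le\alpha_u$:

$$
\begin{aligned}
f(w_{t+1})-f(w_t)
&\le-\eta\langle\nabla f(w_t),p_t\rangle+\frac{\eta^2}{2}\sum_iL_i\|p_t^{(i)}\|^2\\
&\le-\eta\langle g_t,p_t\rangle+\eta\alpha_u\|g_t-\nabla f(w_t)\|_1+\frac{\eta^2\alpha_u^2d\|L\|_1}{2}.
\end{aligned}
$$

Given $w_t$, the coordinate $g_{t,j}$ has mean $[\nabla f(w_t)]_j$ and variance at most $\tilde\sigma_j^2/T$. Hence $\mathbb E\|g_t-\nabla f(w_t)\|_1\le\|\tilde\sigma\|_1/\sqrt T$. Taking expectations, summing over $t$ and dividing by $\eta T$ gives

$$
\mathbb E\langle g_a,p_a\rangle\le\frac{\Delta}{\eta T}+\frac{\eta\alpha_u^2d\|L\|_1}{2}+\frac{\alpha_u\|\tilde\sigma\|_1}{\sqrt T}=\alpha_u\sqrt d\,B. \tag{6}
$$

**Step 2: Alignment.** Drop the index $t$. Layers with $g^{(i)}=0$ contribute nothing, so fix one with $g^{(i)}\ne0$, and let $M>0$ be its largest value of $\sqrt{v_j}$. Since $v_j\ge(1-\beta_2)g_j^2$, each of its coordinates satisfies

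$$
g_ju_j\ge\frac{g_j^2}{M+\epsilon},\qquad
\sqrt{1-\beta_2}\,|u_j|\le\frac{\sqrt{v_j}}{\sqrt{v_j}+\epsilon}\le\frac{M}{M+\epsilon}.
$$

Insert these bounds into (3) and sum over the layer. The factor $M+\epsilon$ cancels, leaving

$$
\langle g^{(i)},p^{(i)}\rangle\ge\alpha_l\sqrt{1-\beta_2}\,\frac{\|g^{(i)}\|^2}{M}. \tag{7}
$$

**Step 3: Jensen's inequality.** Since $\mathbb E[g_t\mid w_t]=\nabla f(w_t)$, we have $\mathbb E\,\Phi(\nabla f(w_a))\le\mathbb E\,\Phi(g_a)$ for every convex $\Phi$.

Assumption 3 and (1) give $M\le G$. Summing (7) over the layers and applying (6),

$$
\mathbb E\|\nabla f(w_a)\|^2\le\mathbb E\|g_a\|^2\le\frac{\kappa G\sqrt d\,B}{\sqrt{1-\beta_2}},
$$

which is (5).

If $\beta_2=0$, then $M=\|g^{(i)}\|_m\le\|g^{(i)}\|$. So (7) gives
$$\langle g^{(i)},p^{(i)}\rangle\ge\alpha_l\|g^{(i)}\|\ge\alpha_l\|g^{(i)}\|_1/c,\qquad c=\sqrt{d/h}.$$
If also $\epsilon=0$, then $u=\operatorname{sign}(g)$, and (3) gives the outer inequality with $c=1$. Summing over the layers and applying (6),

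$$
\mathbb E\|\nabla f(w_a)\|_1\le\mathbb E\|g_a\|_1\le c\,\kappa\sqrt d\,B.
$$

Squaring and using $B^2\le3hA$ (Cauchy–Schwarz) gives (4). $\square$

## C. Proof of Theorem 2

**Proof.** Put $y_t=w_t-(2,\dots,2)$ and $\delta=3\eta=\sqrt{2\Delta/(\gamma hdT)}$. In both examples $\Delta\le\gamma d/2$, so $\delta\le1$.

If $y_t\in[-1,1]^d$, then $g_t=\gamma y_t$ and $1\le\|w_t^{(i)}\|_m\le3$. Each coordinate of $y_t$ then moves in the direction of zero by at most $\delta$, so $y_{t+1}\in[-1,1]^d$. By induction, the hypotheses of Theorem 1 hold. Below we use that $\Pr(a-1\le\tau)\ge\tau/T$ for $0\le\tau\le T$.

**Example I.** Here $\Delta=d/2$, $\delta=1/\sqrt{hT}$, $A=d/(2T)$ and $B=\sqrt{dh/T}$. Every coordinate of $y_t$ is at least $1/2$ when $t-1\le\sqrt{hT}/2$. Therefore

$$
\mathbb E\|\nabla f(w_a)\|_1\ge\frac d4\sqrt{\frac hT}=\sqrt{\frac{dhA}{8}},\qquad
\mathbb E\|\nabla f(w_a)\|^2\ge\frac d8\sqrt{\frac hT}=\frac{G\sqrt d\,B}{8}.
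$$

**Example II.** Here $\Delta\le\gamma h$, so $\delta\le\sqrt{2/(dT)}$ and $A\le\gamma^2h/T$. Suppose that $y_1/2\le y_t\le y_1$ coordinatewise. Then
$$u_{t,j}=\frac{y_{t,j}}{1+y_{t,j}}\le y_{1,j},$$
and the first coordinate of each layer gives $\|u_t^{(i)}\|_m\ge1/3$. Coordinate $j$ thus decreases by at most $3\delta y_{1,j}$ in this step.

By induction, $y_t\ge y_1/2$ whenever $3\delta(t-1)\le1/2$, and in particular when $t-1\le\sqrt{dT/72}$. At these times $\|\nabla f(w_t)\|_1\ge\gamma d\rho/2=\gamma\sqrt{dh}/2$. Hence

$$
\big(\mathbb E\|\nabla f(w_a)\|_1\big)^2\ge\frac{d}{72T}\cdot\frac{\gamma^2dh}{4}\ge\frac{d^2A}{288}.\qquad\square
$$
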